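# LINEAR EXTENSION OF D.C. FUNCTIONS AND RECTIFIABILITY

Claude

*Autonomous unpublished manuscript*

Truong Xuan Duc Ha [10] showed that differences of sublinear functions form a Banach space. She also introduced the space of *total* functions on a cone, that is, of those which extend to the whole space, and made it a Banach space by means of a quotient norm. This leads to Whitney's problem for differences of convex functions (d.c. functions): can the extension be chosen by a bounded linear operator? For $C^m$ functions the answer is affirmative on every closed set [4].

We show that for d.c. functions of two or more variables the answer is negative, and that a linear extension operator imposes geometric regularity on the set. Let $E\subset\mathbb R^n$, $n\ge2$, be a compact set that admits such an operator. Then the points outside $E$ within distance $r$ of it occupy volume $O(r)$. Moreover, the points of $E$ that are not Lebesgue density points form a rectifiable set of finite $(n-1)$-dimensional measure.

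Section 1 contains the definitions and a class of sets for which linear extension is possible. Section 2 contains the basic estimate, which describes the action of an extension operator on plane waves.

The main theorems are proved in Section 3, where they are also applied to the spaces of [10].

Section 4 gives two sharp consequences for $n\ge2$. For the worst $N$-point sets, the least norm of a linear extension operator has order $\sqrt N$. For compact domains, a $C^{1,1}$ boundary guarantees linear extension, and no weaker modulus of continuity of the normal does.

## 1. TOTAL D.C. FUNCTIONS AND EXTENSION OPERATORS

We write $B(x,r)$ for an open ball, $A_r$ for the open $r$-neighbourhood of a set $A$, and $|A|$ for its Lebesgue measure. A set is *$r$-separated* if its distinct points are at distance at least $r$. Recall that a Lipschitz convex function on a convex set has a convex extension to $\mathbb R^n$ with the same Lipschitz constant.

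DEFINITION 1.1. *$DC(\mathbb R^n)$ is the space of functions $f=f^1-f^2$, with $f^1,f^2$ convex and Lipschitz on $\mathbb R^n$. We put*
$$[f]=\inf_{f=f^1-f^2}(\operatorname{Lip}f^1+\operatorname{Lip}f^2),\qquad \|f\|=|f(0)|+[f].$$

Summing absolutely convergent series as in [10, Theorem 3.1] shows that this is a Banach space. By the Arzelà–Ascoli theorem, its closed balls are closed in the topology of pointwise convergence.

DEFINITION 1.2. *For a nonempty closed set $E\subset\mathbb R^n$, the space $DC(E)$ of total d.c. functions consists of the restrictions to $E$ of functions in $DC(\mathbb R^n)$, with the quotient norm. An extension operator is a bounded linear map $T:DC(E)\to DC(\mathbb R^n)$ with $Tf=f$ on $E$. We denote by $\lambda(E)\in[1,\infty]$ the infimum of the norms of such operators.*

Adding a multiple of $|x|^2$ shows that restriction is bounded from $C^2(\overline B)$ to $DC(E)$ whenever $E$ lies in the closed ball $\overline B$. Similarly $C_c^\infty(\mathbb R^n)\subset DC(\mathbb R^n)$. We shall use the following form of Hartman's composition theorem [6].

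LEMMA 1.1. *If $f\in DC(\mathbb R^m)$ and $\Theta=(\Theta_1,\dots,\Theta_m)$ has components in $DC(\mathbb R^n)$, then*
$$[f\circ\Theta]\le3[f]\sum_k[\Theta_k].$$
*Multiplication by a function $\chi\in C_c^\infty(\mathbb R^n)$ is bounded on $DC(\mathbb R^n)$.*

*Proof.* Write $\Theta_k=\Theta_k^1-\Theta_k^2$ and put $\gamma=\sum(\Theta_k^1+\Theta_k^2)$. A convex $\Lambda$-Lipschitz function $g$ is a supremum of affine functions of slope at most $\Lambda$. Hence $g\circ\Theta+\Lambda\gamma$ is convex, which gives the inequality. For $\|f\|\le1$, the product $\chi f$ is the composition of $x\mapsto(x,f(x))$ with a fixed function in $C_c^\infty(\mathbb R^{n+1})$. ∎

PROPOSITION 1.1. *Let $E$ be compact. Suppose that near each of its points, in suitable affine coordinates, $E$ coincides with one of the following sets:*

1) *the subgraph of a function $\varphi\in DC(\mathbb R^{n-1})$;*

2) *the graph of a map $\varphi:\mathbb R^k\to\mathbb R^{n-k}$ with components in $DC(\mathbb R^k)$;*

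3) *a compact subset of such a graph with $k=1$.*

*Then $\lambda(E)<\infty$.*

*Proof.* For the first two model sets, compose with the retractions $(x',x_n)\mapsto(x',\min(x_n,\varphi(x')))$ and $(x',x'')\mapsto(x',\varphi(x'))$.

The third case reduces, by Lemma 1.1, to a compact set $A\subset\mathbb R$. Linear interpolation across the gaps of $A$ preserves convexity and does not increase Lipschitz constants. We follow it by the retraction of $\mathbb R$ onto the convex hull of $A$.

Finally, choose finitely many smooth functions $\chi_i$, compactly supported in the given neighbourhoods, with $\sum\chi_i^2=1$ on $E$. If $T_i$ are the operators for the model sets, put $Tf=\sum\chi_iT_i(\chi_if)$. ∎

The proposition covers convex bodies, compact $C^{1,1}$ domains and all compact subsets of the line. The next one shows that our negative results also exclude stable nonlinear extension.

PROPOSITION 1.2. *Let $S:DC(E)\to DC(\mathbb R^n)$ be a uniformly continuous map with $Sf=f$ on $E$. Then $\lambda(E)<\infty$. If $S$ is Lipschitz, then $\lambda(E)\le\operatorname{Lip}S$.*

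*Proof.* We use the averaging argument of Lindenstrauss and Pełczyński (see [2]). There is $\Lambda$ with $\|Sf-Sg\|\le\Lambda\|f-g\|+1$, and in the Lipschitz case we take $\Lambda=\operatorname{Lip}S$. Fix an invariant mean on the additive group $DC(E)$. Let $Tf(x)$ be the mean of the bounded function
$$g\mapsto S(f+g)(x)-Sg(x).$$
Then $T$ is additive and $Tf=f$ on $E$. Since balls are convex and pointwise closed, $\|Tf\|\le\Lambda\|f\|+1$. Applying this to integer multiples of $f$ gives $\|Tf\|\le\Lambda\|f\|$. Thus $T$ is continuous, and therefore linear. ∎

*Remark 1.1.* The extension problem goes back to Whitney [12]. Linear extension operators exist on arbitrary closed sets for $C^{1,\omega}$ (Brudnyi and Shvartsman [3]), for $C^m$ (Fefferman [4]), and for Sobolev spaces with $p>n$ (Fefferman, Israel and Luli [5]). The classical negative result is Peetre's theorem [9] that the trace of $W^{1,1}$ on a hyperplane has no bounded linear right inverse. For d.c. functions hyperplanes cause no difficulty, so the obstruction found below is of another kind.

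*Remark 1.2.* Extension of individual d.c. functions from convex sets was studied in [10] and by Veselý and Zajíček [11]. Composition with a d.c. retraction, used in Proposition 1.1, is the method of [11].

## 2. EXTENSIONS OF PLANE WAVES

From now on $n\ge2$. The idea of this section is as follows. A function that is harmonic outside a hole of $E$ can be built from plane waves. If an extension operator kept plane waves flat along their fronts, it would remove the singularity in the hole, which is impossible. So every hole bends the extended waves. On the other hand, a d.c. function has only a bounded amount of bending on each line.

We write $dv$ for normalized measure on the unit sphere, and put
$$\zeta(x)=x_1+ix_2,\qquad D=\frac{\partial}{\partial x_1}+i\frac{\partial}{\partial x_2},\qquad u(x)=\frac{\zeta(x)^4}{|x|^{n+6}},\qquad W(x)=(1+|x|)^{-2n}.$$
Let $M$ be one more than the dimension of the space of polynomials of degree at most $n+1$ on $\mathbb R^n$. In this section the positive constants $c,C,\eta$ depend only on $n$ and on a parameter $L\ge2$.

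LEMMA 2.1. *There is a smooth function $k:\mathbb R\to\mathbb R$, bounded together with its derivatives and with $k''\in L^1$, such that for $|x|\ge1$*
$$\int k(x\cdot v)\,dv=\int\zeta(v)^2k(x\cdot v)\,dv=0,\qquad \int\zeta(v)^4k(x\cdot v)\,dv=u(x).\tag{2.1}$$

*Proof.* Take a radial $\varphi\in C_c^\infty(B(0,1))$ with integral 1. Fourier inversion in polar coordinates gives the classical plane wave decomposition [7]
$$\varphi(x)=\int p(x\cdot v)\,dv,\qquad p(t)=c_n\int_{\mathbb R}\hat\varphi(se_1)|s|^{n-1}e^{ist}\,ds .$$
The function $p$ is real and bounded together with its derivatives. Two integrations by parts give $p^{(4)}(t)=O(t^{-2})$.

Choose $q$ with $q''=p$ and put $Q(x)=\int q(x\cdot v)\,dv$. Then $Q$ is radial and $\Delta Q=\varphi$. With $p''$ in place of $k$, the three integrals in (2.1) equal $\Delta\varphi$, $D^2\varphi$ and $D^4Q$. The first two vanish for $|x|\ge1$.

In that region $Q$ is, up to an additive constant, a nonzero multiple of $|x|^{2-n}$, or of $\log|x|$ if $n=2$. Since $D|x|^2=2\zeta$ and $D\zeta=0$, we get $D^4Q=bu$ there, with $b$ real and nonzero. Take $k=p''/b$. ∎

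LEMMA 2.2. *Let $x_1,\dots,x_M$ be distinct 1-separated points with $2\le|x_j|\le L$, and let $a_j$ be real numbers with $\sum|a_j|=1$. Then*
$$\Big|\sum_j a_ju(x_j-z)\Big|\ge c$$
*for all $z$ in some ball of radius $\eta$ contained in $B(0,1)$.*

*Proof.* As a function of $z$, the sum is real analytic on the connected set $\mathbb R^n\setminus\{x_1,\dots,x_M\}$. It is unbounded near any $x_j$ with $a_j\ne0$. Hence its maximum modulus on $|z|\le1/2$ is positive. The allowed data $(x_j,a_j)$ form a compact set, so this maximum has a uniform positive lower bound. The gradient is uniformly bounded on $|z|\le1$, and the lemma follows. ∎

Let $O=(w_1,\dots,w_{n-1},v)$ denote an orthonormal basis, and let $dO$ be the invariant probability measure on such bases. For $1\le a\le n-1$, write $\partial_a$ for differentiation along $w_a$. The second derivatives of a d.c. function are Radon measures. The integrands involving their total variations below are lower semicontinuous in the parameters, and hence measurable.

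Fix a standard mollifier $\rho_\delta$ supported in $B(0,\delta)$.

LEMMA 2.3. *Let $F_v\in DC(\mathbb R^n)$ depend continuously on the unit vector $v$. Put $G_j=\int\zeta(v)^jF_v\,dv$, and suppose that $G_0=G_2=0$. Let $\nu$ be a real measure of total variation 1, supported in $\overline B(0,L+1)$, which annihilates the polynomials of degree at most $n+1$. Then for $0<\delta\le1$*
$$\Big|\int G_4\,(\rho_\delta*\nu)\,dy\Big|\le C\delta^{2-n}\int\sum_{a,b<n}\int W\,d|\partial_a\partial_bF_v|\;dO.\tag{2.2}$$

*Proof.* Consider the operator $A_v=\zeta(v)^2\Delta-D^2$. Since $D=\zeta(v)\partial_v+\sum_a\zeta(w_a)\partial_a$, the terms containing $\partial_v^2$ cancel, and
$$A_v=\sum_{a<n}P_a\partial_a,\qquad P_a=\zeta(v)^2\partial_a-\zeta(w_a)\big(D+\zeta(v)\partial_v\big).\tag{2.3}$$
When $n=2$ we have $\zeta(v)^2=-\zeta(w_1)^2$, and therefore $P_1=-2\zeta(w_1)D$.

Let $\Phi$ be the usual radial fundamental solution of $\Delta^2$. It satisfies
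$$|\partial^\alpha\Phi(y)|\le C_\alpha|y|^{4-n-|\alpha|}$$
for $|\alpha|\ge3$, and also for $|\alpha|=2$ if $n\ge3$. If $n=2$, then $\Phi$ is a multiple of $|y|^2\log|y|$, and $D^2\Phi$ is a multiple of $\zeta(y)^2/|y|^2$. Thus in every dimension
$$|P_aP_b\Phi(y)|\le C|y|^{2-n}.\tag{2.4}$$

Put $\Psi=\Phi*\rho_\delta*\nu$. The measure $\rho_\delta*\nu$ also annihilates polynomials of degree at most $n+1$. Taylor's formula therefore gives
$$|\partial^\alpha\Psi(y)|\le C|y|^{2-2n-|\alpha|}\qquad(|y|\ge2L+4,\ \ 2\le|\alpha|\le4).\tag{2.5}$$
Using (2.5) for large $y$ and (2.4) for the remaining $y$, we obtain
$$|P_aP_b\Psi|\le C\delta^{2-n}W.\tag{2.6}$$

Now expand $A_v^2$ and use $G_0=G_2=0$:
$$\iint F_v\,A_v^2\Psi\,dy\,dv=\int\big(G_4\Delta^2\Psi-2G_2\Delta D^2\Psi+G_0D^4\Psi\big)dy=\int G_4\,(\rho_\delta*\nu)\,dy.$$
By (2.3), $A_v^2\Psi=\sum_{a,b}\partial_a\partial_b(P_aP_b\Psi)$. Move $\partial_a\partial_b$ onto $F_v$ and apply (2.6). The integrals converge and there is no contribution from infinity, by (2.5) and the at most linear growth of $F_v$. ∎

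DEFINITION 2.1. *A point $p$ is $(r,L)$-admissible for $E$ if $\operatorname{dist}(p,E)\ge2r$ and $E\cap B(p,Lr)$ contains an $r$-separated set of $M$ points.*

If the second condition fails, then $E\cap B(p,Lr)$ is covered by fewer than $M$ balls of radius $r$.

Let $\pi_w$ be the orthogonal projection onto $w^\perp$, and define the Favard measure
$$\operatorname{Fav}(A)=\int\mathcal H^{n-1}(\pi_wA)\,dw .$$

THEOREM 2.1. *Let $E\subset\overline B(0,1)$ be compact and have an extension operator of norm $\lambda$. Let $0<r\le1$, and let $X$ be a $2r$-separated set of $(r,L)$-admissible points. Then*
$$r^{n-1}\,\#X\le C\lambda^{n-1}\operatorname{Fav}(X_{2r}).\tag{2.7}$$

*Proof.* Call the operator $T$, and put
$$R_{v,t}(x)=r\,k\Big(\frac{x\cdot v-t}{r}\Big),\qquad F_{v,t}=T(R_{v,t}|_E).$$
Since $k''\in L^1$, the function $k$ is a difference of Lipschitz convex functions. Hence $\|R_{v,t}\|\le C$ and $\|F_{v,t}\|\le C\lambda$, uniformly in $r,v,t$. The function $R_{v,t}$ depends continuously on $(v,t)$ in $C^2(\overline B(0,1))$, and so in $DC(E)$. Thus $F_{v,t}$ is continuous in $(v,t)$, and $T$ commutes with the integrals below.

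Suppose that $\operatorname{dist}(z,E)\ge r$. By (2.1), the functions $\int\zeta(v)^jR_{v,z\cdot v}\,dv$ with $j=0,2$ vanish on $E$. Applying $T$ to their real and imaginary parts, we find
$$\int F_{v,z\cdot v}\,dv=\int\zeta(v)^2F_{v,z\cdot v}\,dv=0\quad\text{on all of }\mathbb R^n.\tag{2.8}$$
Also, by (2.1),
$$\int\zeta(v)^4F_{v,z\cdot v}(x)\,dv=r\,u\Big(\frac{x-z}r\Big)\qquad(x\in E).\tag{2.9}$$

We first obtain a lower bound near each $p\in X$. Take points $x_1,\dots,x_M\in E$ as in Definition 2.1. By the choice of $M$, there are real $a_j$ with $\sum|a_j|=1$ such that $\sum a_j\delta_{x_j}$ annihilates the polynomials of degree at most $n+1$. Lemma 2.2 gives a ball $Z(p)\subset B(p,r)$ of radius $\eta r$ such that
$$\Big|\sum_ja_ju\Big(\frac{x_j-z}{r}\Big)\Big|\ge c\qquad(z\in Z(p)).$$
For $z\in Z(p)$, put
$$F_v(y)=r^{-1}F_{v,z\cdot v}(z+ry),\qquad \nu=\sum_ja_j\delta_{(x_j-z)/r}.$$
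By (2.8), Lemma 2.3 applies. By (2.9), $|\int G_4\,d\nu|\ge c$. Since $\operatorname{Lip}G_4\le C\lambda$, the left side of (2.2) is at least $c/2$ when $\delta$ is a sufficiently small constant multiple of $1/\lambda$. Returning to the original variables, we get
$$r^{n-1}\le C\lambda^{n-2}\int\sum_{a,b<n}\int W\Big(\frac{y-z}r\Big)\,d|\partial_a\partial_bF_{v,z\cdot v}|(y)\;dO.\tag{2.10}$$

We now integrate (2.10) over $z$ in the disjoint union $Z=\bigcup_{p\in X}Z(p)$. Fix $O$ and slice $Z$ into the sets $Z^t=\{z\in Z:z\cdot v=t\}$. All points of one slice involve the same function $F_{v,t}$. Write it as a difference of convex functions whose sum $g$ satisfies $\operatorname{Lip}g\le C\lambda$. Their Hessians are positive semidefinite, so
$$|\partial_a\partial_bF_{v,t}|\le\tfrac12(\partial_a^2g+\partial_b^2g).$$

Write $\pi=\pi_{w_a}$, and let $Z^t$ be nonempty. Splitting $W$ into two equal factors and integrating one of them over the hyperplane gives
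$$\int_{Z^t}W\Big(\frac{y-z}r\Big)d\mathcal H^{n-1}(z)\le Cr^{n-1}\Big(1+\frac{\operatorname{dist}(\pi y,\pi Z^t)}r\Big)^{-n}.$$
On each line parallel to $w_a$, the derivative of $g$ increases by at most $2\operatorname{Lip}g$. Hence the image of the measure $\partial_a^2g$ under $\pi$ is at most $C\lambda\mathcal H^{n-1}$.

For any nonempty bounded $A\subset\mathbb R^{n-1}$, summing over a maximal $r$-separated subset of $A$ gives
$$\int_{\mathbb R^{n-1}}\big(1+\operatorname{dist}(y,A)/r\big)^{-n}dy\le C\,\mathcal H^{n-1}(A_r).$$
Combining these facts,
$$\int_{Z^t}\int W\Big(\frac{y-z}r\Big)\,d(\partial_a^2g)(y)\,d\mathcal H^{n-1}(z)\le C\lambda r^{n-1}\,\mathcal H^{n-1}\big(\pi((Z^t)_r)\big).$$

Since $w_a\perp v$, every $y\in\pi((Z^t)_r)$ satisfies $|y\cdot v-t|<r$. Consequently
$$\int\mathcal H^{n-1}\big(\pi((Z^t)_r)\big)\,dt\le2r\,\mathcal H^{n-1}(\pi(Z_r)).$$
Each $w_a$ is uniformly distributed on the sphere, so the integral of (2.10) yields
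$$r^{n-1}|Z|\le C\lambda^{n-1}r^n\operatorname{Fav}(Z_r).$$
Since $|Z|\ge c\,r^n\#X$ and $Z_r\subset X_{2r}$, this proves (2.7). ∎

## 3. SETS THAT ADMIT A LINEAR EXTENSION OPERATOR

I. We first deduce from Theorem 2.1 an inequality valid for every compact set.

THEOREM 3.1. *Let $n\ge2$, and let $E\subset\overline B(0,1)$ be a nonempty compact set. Then*
$$|E_r\setminus E|\le C_n\,\lambda(E)^{n-1}\,r\qquad(0<r\le1).\tag{3.1}$$
*In particular, the perimeter of $E$ is at most $C_n\lambda(E)^{n-1}$.*

*Proof.* Suppose that $E$ has an extension operator of norm $\lambda$. Put
$$V(s)=|\{x:s\le\operatorname{dist}(x,E)<2s\}|,\qquad\beta=|B(0,1)|.$$
Fix integer powers of two $\theta$ and $L$, depending only on $n$, such that
$$\theta\le\frac1{4M},\qquad\theta L\ge4,\qquad L\ge4\cdot12^nM.$$
We prove by induction on $j\ge0$ that
$$V(s)\le K\lambda^{n-1}s\qquad(s=2^{-j}),\tag{3.2}$$
where $K$ depends only on $n$. For $s\ge1/L$ this holds if $K\ge3^n\beta L$.

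Let $s=2r<1/L$. Choose a maximal $2r$-separated subset $X$ of $\{2r\le\operatorname{dist}(\cdot,E)<4r\}$. Then
$$V(s)\le\beta(2r)^n\#X.\tag{3.3}$$
The Favard measure of a subset of $B(0,4)$ is bounded. So, by Theorem 2.1, the $(r,4L)$-admissible points contribute at most $A\lambda^{n-1}r$ to the right side of (3.3), where $A$ depends only on $n$.

Let $X'$ be the set of remaining points, and let $X''$ be a maximal $2Lr$-separated subset of $X'$. For $p\in X''$, the set $E\cap B(p,4Lr)$ is covered by fewer than $M$ balls of radius $r$. Every point of $X\cap B(p,2Lr)$ is within $5r$ of one of their centres. Therefore
$$\#X'\le6^nM\,\#X''.$$

The balls $B(p,Lr)$, $p\in X''$, are disjoint and lie in $E_{2Lr}$. In each of them, the points at distance less than $\theta Lr$ from $E$ lie within $2\theta Lr$ of one of the above centres. They occupy a fraction at most $M(2\theta)^n\le1/2$ of the ball. Summing over dyadic $s'$ and using the induction hypothesis, we get
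$$\tfrac12\beta(Lr)^n\#X''\le\sum_{\theta Lr\le s'\le Lr}V(s')\le2K\lambda^{n-1}Lr.$$
The contribution of $X'$ to (3.3) is thus at most
$$4\cdot12^nML^{1-n}K\lambda^{n-1}r\le K\lambda^{n-1}r.$$
Hence $V(s)\le(A+K)\lambda^{n-1}r$, which gives (3.2) if $K\ge A$. Summing (3.2) over dyadic scales proves (3.1).

Finally, the functions $(1-\operatorname{dist}(\cdot,E)/r)_+$ converge in $L^1$ to the indicator of $E$. Their gradients have $L^1$ norm at most $|E_r\setminus E|/r$. The perimeter bound follows by lower semicontinuity of total variation. ∎

II. We now use the Favard measure in (2.7). A set is called *rectifiable* if, apart from an $\mathcal H^{n-1}$-null set, it is covered by countably many Lipschitz images of $\mathbb R^{n-1}$. We need three classical facts.

(a) If $E$ has finite perimeter, the points where $E$ has neither density 0 nor density 1 form a rectifiable set. Its $\mathcal H^{n-1}$-measure equals the perimeter (De Giorgi and Federer; [1, Theorems 3.59 and 3.61]).

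(b) A Borel set of finite $\mathcal H^{n-1}$-measure that is not rectifiable contains a compact set $F$ with $\mathcal H^{n-1}(F)>0$ and $\operatorname{Fav}(F)=0$ (Besicovitch and Federer; [8, Theorems 15.6 and 18.1]).

(c) A compact set of positive $\mathcal H^{n-1}$-measure carries a probability measure $\sigma$ such that, for some constant $C$, we have $\sigma(B(x,s))\le Cs^{n-1}$ for all $x,s$ (Frostman; [8, Theorem 8.8]).

Our principal result is the following.

THEOREM 3.2. *Let $n\ge2$, and let $E\subset\mathbb R^n$ be a compact set with $\lambda(E)<\infty$. Let $\Sigma$ be the set of points of $E$ at which $E$ does not have Lebesgue density 1. Then $\Sigma$ is rectifiable and has finite $\mathcal H^{n-1}$-measure. If $E\subset\overline B(0,1)$, then*
$$\mathcal H^{n-1}(\Sigma)\le C_n\lambda(E)^{n-1}.$$
*In particular, if $|E|=0$, then $E$ itself is rectifiable and has finite $\mathcal H^{n-1}$-measure.*

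*Proof.* Dilations are isomorphisms of $DC(\mathbb R^n)$, so we may assume $E\subset\overline B(0,1)$. By Theorem 3.1 and (a), only the points of $E$ of density 0 remain to be treated. They lie in the increasing union of the compact sets
$$\Sigma^j=\{x\in E:\ |E\cap B(x,s)|\le\tfrac12|B(x,s)|\ \text{ for }0<s\le1/j\}.$$
Let $s\le1/j$, and let $Y\subset\Sigma^j$ be $2s$-separated. The balls $B(y,s)$, $y\in Y$, are disjoint, and at least half of each lies in $E_s\setminus E$. By (3.1),
$$\#Y\le C_n\lambda(E)^{n-1}s^{1-n}.\tag{3.4}$$
Taking $Y$ maximal and letting $s\to0$ bounds $\mathcal H^{n-1}(\Sigma^j)$ uniformly in $j$. This proves the measure estimate.

Suppose that some $\Sigma^j$ is not rectifiable. Choose $F\subset\Sigma^j$ by (b), and a measure $\sigma$ on $F$ by (c). For $s\le1/j$, let $Y$ be a maximal $2s$-separated subset of $F$, so that the balls $B(y,2s)$ cover $F$. Put $r=\varepsilon s$ with $0<\varepsilon\le1/2$. We discard two kinds of points of $Y$. The constants in the next two paragraphs do not depend on $s$ or $\varepsilon$.

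First discard those $y$ for which $B(y,s)\subset E_{2r}$. At least half of each such ball lies in $E_{2r}\setminus E$. By (3.1) there are at most $C\varepsilon s^{1-n}$ of them. The corresponding balls $B(y,2s)$ have total $\sigma$-measure at most $C\varepsilon$.

Next discard those $y$ for which $E\cap B(y,2s)$ contains no $r$-separated set of $M$ points. Each such ball has $\sigma$-measure at most $CMr^{n-1}$. By (3.4), their total measure is at most $C\varepsilon^{n-1}$.

Fix $\varepsilon$ so that the discarded balls have total measure at most $1/2$. By the growth bound on $\sigma$, at least $cs^{1-n}$ points of $Y$ remain. For each of them choose $p\in B(y,s)$ with $\operatorname{dist}(p,E)\ge2r$. This point is $(r,3/\varepsilon)$-admissible.

Since $Y$ is $2s$-separated, a ball of radius $2r$ contains a bounded number of the chosen points. We may therefore select from them a $2r$-separated set $X$ with $\#X\ge c's^{1-n}$. We have $X_{2r}\subset F_{2s}$, so Theorem 2.1 gives
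$$\operatorname{Fav}(F_{2s})\ge c''>0,$$
with $c''$ independent of $s$. But $F$ is compact, and so $\operatorname{Fav}(F_{2s})\to\operatorname{Fav}(F)=0$ as $s\to0$. This contradiction completes the proof. ∎

COROLLARY 3.1. *Let $n\ge2$. A compact set in $\mathbb R^n$ whose Hausdorff dimension or upper box dimension lies strictly between $n-1$ and $n$ has no extension operator, and no uniformly continuous extension map.*

*Proof.* Such a set has measure zero. An extension operator would give $|E_r|=O(r)$, so both dimensions would be at most $n-1$. Proposition 1.2 gives the last assertion. ∎

*Remark 3.1.* In the plane, Theorem 3.1 excludes the Sierpiński gasket and the closed von Koch snowflake domain. It also excludes the countable set $A\times A$, where $A=\{0\}\cup\{j^{-1/2}:j\ge1\}$, whose $r$-neighbourhood has area of order $r^{2/3}$. Theorem 3.2 excludes the four-corner Cantor set, although it has finite length. For compact $A\subset\mathbb R$, Theorem 3.1 and Proposition 1.1 show that $A\times[0,1]$ has an extension operator exactly when $A$ has finitely many components.

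III. We return to the spaces of [10]. The space $DCH(\mathbb R^{n+1})$ consists of the differences $h=g^1-g^2$ of finite sublinear functions, with norm
$$\inf\Big(\max_{|x|=1}|g^1(x)|+\max_{|x|=1}|g^2(x)|\Big).$$
For a cone $K$, the subspace of functions vanishing on $K$ is denoted by $DCH_K(\mathbb R^{n+1})$. The quotient $\widetilde{DCH}(K)$ is the space of total functions on $K$. It was defined in [10] for convex $K$, but the definition makes sense for every cone.

Let $\Omega$ be the closed unit ball of $\mathbb R^{n+1}$. The Banach space $qC^{(1)}_\Omega$ of quasidifferentiable functions has the norm
$$\max_\Omega|f|+\sup_{x\in\Omega}\|f'(x,\cdot)\|_{\widetilde{DCH}(K_x)},$$
where $K_x$ is the cone of feasible directions at $x$.

COROLLARY 3.2. *Let $E\subset\mathbb R^n$, $n\ge2$, be nonempty and compact, and put $K=\{t(x,1):x\in E,\ t\ge0\}$. Suppose that one of the following holds:*

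1) *$DCH_K(\mathbb R^{n+1})$ is complemented in $DCH(\mathbb R^{n+1})$;*

2) *the space of restrictions of $qC^{(1)}_\Omega$ to $K\cap\Omega$, with the quotient norm, has a bounded linear extension operator into $qC^{(1)}_\Omega$.*

*Then $\lambda(E)<\infty$, so the conclusions of Theorem 3.2 hold for $E$.*

*Proof.* The map $h\mapsto h(\cdot,1)$ is bounded from $DCH(\mathbb R^{n+1})$ to $DC(\mathbb R^n)$. Conversely, let $g$ be convex and Lipschitz. The coefficients of its supporting affine functions $a\cdot x+b$ at points of $E$ are bounded by $C_E(|g(0)|+\operatorname{Lip}g)$. The supremum of the functions $a\cdot x+bt$ is sublinear and agrees with $g$ on $E\times\{1\}$. Hence $\widetilde{DCH}(K)$ and $DC(E)$ are naturally isomorphic. Under 1), the quotient map has a bounded linear right inverse, and restricting it to $t=1$ gives an extension operator for $E$.

Directional derivatives of a Lipschitz convex function are sublinear, with no larger Lipschitz constant. So restriction is bounded from $DCH(\mathbb R^{n+1})$ to $qC^{(1)}_\Omega$. If $T$ is the operator in 2), then $h\mapsto(Th)'(0,\cdot)$ is a bounded linear extension from $\widetilde{DCH}(K)$ to $DCH(\mathbb R^{n+1})$. Thus 2) implies 1). ∎

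## 4. FINITE SETS AND SMOOTH DOMAINS

1\. For finite sets we obtain the exact order of the worst loss incurred by linear interpolation.

THEOREM 4.1. *There is an absolute constant $c>0$ such that, for all $n\ge2$ and $N\ge1$,*
$$c\sqrt N\le\sup\{\lambda(E):E\subset\overline B(0,1)\subset\mathbb R^n,\ \#E=N\}\le\sqrt N+2.$$

*Proof.* If $E$ is a $2r$-separated set of $N$ points in the unit disc, with $r\le1$, then (3.1) gives
$$N\pi r^2\le C\lambda(E)\,r.$$
A square grid allows $r\ge cN^{-1/2}$, which proves the lower bound in the plane. Restriction to $\mathbb R^2\times\{0\}$ and composition with the orthogonal projection onto it both have norm at most 1. So $\lambda(E)$ does not change when $E$ is regarded as a subset of $\mathbb R^n$.

By the dual form of the Kadec–Snobar theorem [13, III.B], a closed subspace of codimension $N$ in a Banach space is the range of a projection $P$ with $\|P\|\le1+\sqrt N+\varepsilon$, for any $\varepsilon>0$. Apply this to the functions vanishing on $E$, and put $T(f|_E)=f-Pf$. ∎

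By Proposition 1.2, the lower bound also applies to the Lipschitz constant of every nonlinear interpolation rule on these grids.

2\. We finish by showing that the $C^{1,1}$ case of Proposition 1.1 cannot be improved on the scale of moduli of continuity.

THEOREM 4.2. *Let $n\ge2$. Let $\omega$ be positive and nondecreasing on $(0,\infty)$, with $\omega(t)\to0$ and $\omega(t)/t\to\infty$ as $t\to0$. There is a compact domain $E\subset\mathbb R^n$, $C^{1,\omega}$-diffeomorphic to a closed ball, with $\lambda(E)=\infty$.*

*Proof.* For $m\ge1$ choose $\varphi_m\in C_c^\infty(-1,1)$ with $-1/2\le\varphi_m\le0$, whose graph has length at least $m$. Put
$$H_m=\{(x,y):|x|\le1,\ -1\le y\le\varphi_m(x)\}.$$
By Theorem 3.1 and a fixed dilation, $\lambda(H_m)\ge cm$. We place many flattened copies of each $H_m$ along the boundary of one domain.

Let $\ell=8^{-m}$. For an integer $N=N_m$ to be chosen, put $\delta=\ell/N$ and $h=\delta/N$. Let $\tau:\mathbb R\to[-1,1]$ equal $-1$ outside $[\ell,5\ell]$. On that interval let it run from $-1$ to $1$ and back $N$ times, with slopes $\pm1/\delta$. Then
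$$[\tau]\le CN/\delta=C/h.$$

The function $\psi_m=h\,\varphi_m\circ\tau$ is smooth, since $\varphi_m$ vanishes near $\pm1$. It satisfies $|\psi_m'|\le C_m/N$ and $|\psi_m''|\le C_m$, with $C_m$ independent of $N$. By the assumptions on $\omega$, we can choose $N$ so large that
$$|\psi_m'(s)-\psi_m'(t)|\le2^{-m}\omega(|s-t|)\qquad(s\neq t).$$
The supports of the $\psi_m$ are disjoint, and $\psi=\sum\psi_m$ is a nonpositive $C^{1,\omega}$ function. Choose a smooth convex body $E^0\subset\{x_2\le0\}$ containing $[0,1]\times[-1,0]\times\{0\}$, and set
$$E=\{x+\psi(x_1)e_2:x\in E^0\}.$$

Suppose that $E$ has an extension operator $T$. Fix $m$. The constants below do not depend on $m$. The map
$$\Theta(x)=\big(\tau(x_1),\ \max(x_2/h,-1)\big)$$
sends $E$ into $H_m$, because $x_2\le\psi(x_1)\le\psi_m(x_1)$ on $E$. By Lemma 1.1, the operator $Jf=h\,f\circ\Theta$ from $DC(H_m)$ to $DC(E)$ has norm at most $C$.

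The affine maps
$$\alpha_j(x,y)=\big(\ell+\delta(4j+1+x),\ hy,\ 0\big),\qquad0\le j<N,$$
send $H_m$ into $E$, and $\Theta\circ\alpha_j$ is the identity on $H_m$. Hence
$$G=\frac1{Nh}\sum_{j=0}^{N-1}(TJf)\circ\alpha_j$$
depends linearly on $f$ and equals $f$ on $H_m$.

To estimate $G$, write $TJf=F^1-F^2$ with convex $\Lambda$-Lipschitz functions, where $\Lambda=C\|T\|\,\|f\|$. The functions
$$G^i=\frac1{Nh}\sum_jF^i\circ\alpha_j$$
are convex, and $\Lambda$-Lipschitz in $y$. Since $\delta=Nh$, their right derivatives along $y=0$ are
$$\partial_x^+G^i(x,0)=\sum_j\partial_{x_1}^+F^i(\alpha_j(x,0)).$$
Now $\alpha_j(2,0)=\alpha_{j+1}(-2,0)$. The increase of this derivative from $x=-2$ to $x=2$ therefore telescopes, and is at most $2\Lambda$.

It follows that there are affine functions $l^i(x)$ with $|G^i-l^i|\le10\Lambda$ on $[-2,2]^2$. By convexity, $G^i-l^i$ is $C\Lambda$-Lipschitz on $[-1,1]^2$. Since $G=f$ at $(\pm1,0)$, the coefficients of $l^1-l^2$ are also bounded by $C\Lambda$. Thus $G$ has norm at most $C\Lambda$ in $DC([-1,1]^2)$.

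Composing $G$ with the coordinatewise retraction onto this square gives an extension operator for $H_m$. We obtain $cm\le\lambda(H_m)\le C\|T\|$ for every $m$, which is impossible. ∎

*Remark 4.1.* Theorem 4.2 shows that the necessary conditions of Section 3 are not sufficient. We do not have a complete description of the sets with $\lambda(E)<\infty$. By Theorem 4.1, the power of $\lambda(E)$ in (3.1) is optimal for $n=2$. We make no such claim for $n\ge3$.
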